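# Winners and Vickrey prices for identical assets in deterministic subquadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an auction of $m$ identical assets, $n$ bidders submit $N$ bids with integer prices, and each bidder can win at most one bid. Van Hoesel and Müller showed that the winners can be found in time $O(nm^2)$. We give a deterministic algorithm that finds the winners and all Vickrey prices in time $\tilde O(N+m^{1.992})$, where $\tilde O$ hides factors polynomial in $\log(Nm)$ and in the bit length of the prices. The valuations may have any shape. The algorithm is a reduction to $(\max,+)$-convolution, and the stated exponent uses the known deterministic convolution exponent $1.834$. For a fixed number $d\ge2$ of kinds of assets, with $m$ assets in total, we obtain time $\tilde O(N+m^{1.834d+o(1)})$. In that case the reduction loses nothing in the exponent.

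**Keywords:** multi-unit auctions, multiple-choice knapsack, Vickrey prices, dynamic programming, derandomization

**AMS subject classification:** 90C27, 90C39, 91B26

## 1. Introduction

An electronic market that runs a generalized Vickrey auction has to solve many optimization problems: one to select the winners, and one more per winner to set the price. The incentive properties of the auction rest on exact solutions. A deterministic algorithm is therefore preferable to one that occasionally misses the optimum.

We start from the paper of van Hoesel and Müller [11]. Their theorem 3 solves the winner determination problem for $n$ bidders and $m$ identical assets in time $O(nm^2)$. For $n=m$ this is cubic, although the input has at most quadratic size. The dynamic program consists of $n$ computations of a $(\max,+)$-convolution
$$(T*T')(c)=\max_{a+a'=c}\bigl(T(a)+T'(a')\bigr).$$
Recent algorithms perform one convolution in time $\tilde O(m^{1.834})$, which lowers the cubic bound only to $m^{2.834}$.

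Suppose that sequences of length $t$ can be convolved deterministically in time $\tilde O(t^\rho)$, where $3/2\le\rho\le2$, and put $\gamma=(2-\rho)/(3-\rho)$. Let $N$ be the number of bids, and let the prices be integers. We compute deterministically the optimal value for every supply up to $m$, together with an optimal assignment and all Vickrey prices for the given supply. After $\tilde O(N)$ preprocessing, the running times are as follows, up to factors $m^{o(1)}$ and the factors hidden by $\tilde O$.

| Assets | Time | Exponents for $\rho=1.834$ | Result |
|---|---|---|---|
| identical | $m^{2-\gamma/16}$ | below $m^{1.992}$ | corollary 1 |
| identical | $n^{2-\rho}m^\rho$ | $n^{0.166}m^{1.834}$ | theorem 1 |
| identical | $m^\rho+N^\gamma m^{2-2\gamma}$ | $\gamma\approx0.142$ | theorem 1 |
| $d\ge2$ kinds, $d$ fixed | $m^{d\rho}$ | $m^{1.834d}$ | theorem 2 |

Even with the naive convolution algorithm ($\rho=2$), the bound $O(nm^2)$ becomes $\tilde O(N+m^{2+o(1)})$.

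## 2. Auctions with identical assets

If every bidder submits one bid, the auction is a knapsack problem. The known reductions from knapsack to convolution sort the items into size classes and treat each class separately. This fails when a bidder bids for both small and large quantities. Accepting the large bid removes that bidder from the competition for small quantities, and the cost of this removal depends on the rest of the solution.

We therefore partition the bidders and keep each bidder's bids together. If an optimal solution is spread evenly over the parts, one of the two sequences in each convolution can be kept short. The difficulty is to find such a partition without random choices and without knowing the solution. We show that, apart from a few bidders, some optimal solution is patched together from optimal solutions of a few much smaller auctions. We solve these recursively and choose a partition that balances their solutions. The same partition works when any one bidder is absent, which is what the prices require.

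The paper is organized as follows. Section 3 defines the problem, reviews earlier work and develops this algorithm. Section 4 shows that all but $O(m^{31/16})$ bids can be deleted in near-linear time, which gives the subquadratic bound. Section 5 concludes.

## 3. Packing problems with identical assets

There are $d$ kinds of assets, where $d$ is fixed; identical assets are the case $d=1$. A *bundle* is a vector $j\in\mathbb Z_{\ge0}^d$, and its *size* $|j|$ is the sum of its coordinates. The supply is a bundle $c^*$ of size $m$.

The set of bidders is $B=\{1,\dots,n\}$. A *bid* is a pair $(i,j)$ with $0<|j|\le m$ and an integer price $b_i(j)$. We put $b_i(0)=0$, and $b_i(j)=-\infty$ for all other bundles without a bid. There are $N$ bids. Bidders without bids are always dropped.

An *allocation* on $J\subseteq B$ is a family $x=(x_i)_{i\in J}$ of bundles with finite value $b(x)=\sum_i b_i(x_i)$, whose total $x(J)=\sum_{i\in J}x_i$ has size at most $m$. Let $f_J(c)$ be the largest value of an allocation on $J$ with total exactly $c$. An allocation attaining this value is *optimal*. A *market* is either $B$ or a set $B-i$, and in the latter case we put $x_i=0$. Define
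$$V=\max_{c\le c^*}f_B(c),\qquad V_i=\max_{c\le c^*}f_{B-i}(c).$$

To *clear* the auction means to compute

(1) $f_B(c)$ for all $|c|\le m$,

(2) an allocation $x$ of value $V$ with $x(B)\le c^*$,

(3) $V_i$ for all $i\in B$.

The Vickrey price of bidder $i$ is then $V_i-V+b_i(x_i)$. A bidder without bids has $V_i=V$.

We work on a random access machine, and logarithms have base 2. The symbol $\tilde O$ hides factors polynomial in $\log(Nm)$ and in the bit length of the prices. The symbol $\hat O$ hides in addition a factor $m^{o(1)}$. We call $\rho$ a *convolution exponent* if two sequences of length $t$ over $\mathbb Z\cup\{-\infty\}$ can be convolved deterministically in time $\tilde O(t^\rho)$. Throughout, $\rho\in[3/2,2]$ is a convolution exponent and $\gamma=(2-\rho)/(3-\rho)$.

We assume that $m$ exceeds a suitable constant. Otherwise the dynamic program, run on prefixes and suffixes of $B$, clears the auction in linear time.

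### 3.1. Related work

For $d=1$, winner determination is the multiple-choice knapsack problem, and the dynamic program of [11] can be implemented in time $O(Nm)$. Recent algorithms are parameterized by the largest bid size $j_{\max}$. Pawlewicz [12] gives a deterministic algorithm with time $\tilde O(N+j_{\max}^4)$. Zhou [15] obtains randomized time $\tilde O(N+j_{\max}^{3.5})$, and Vaughn [14] randomized time $\tilde O(N+j_{\max}^2\min(n,j_{\max}))$. These bounds are better than ours when all bids are much smaller than the supply. When $m$ bidders may bid for any quantity, they are at least cubic.

For one bid per bidder, Cygan et al. [5] give a randomized reduction to convolution, based on Bringmann's two-level color coding [3]. Chan [4] derandomizes it by balancing witnesses of subproblems. Color coding and Chan's use of balancing are the models for our lemmas 3 and 5. These reductions have no constraint that links several bids. Grage et al. [9] study knapsack and convolution in higher dimensions. Funaro et al. [8] compute exact Vickrey prices for several kinds of assets by joining the tables of prefixes and suffixes of the bidders, with a convolution for each bidder.

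Alman and Vassilevska Williams [1] found the first truly subquadratic convolution algorithm for polynomially bounded integers. By an algorithm of Liu, in the form stated by Zhou [16, lemma 3.9], $1.834$ is a convolution exponent. We use this fact only for the numerical bounds. The one other substantial result that we use without proof is the extractor of Guruswami, Umans and Vadhan [10], stated in section 3.4.

### 3.2. Two standard reductions

**Lemma 1.** Keeping only the $m+1$ highest bids for each bundle leaves $f_J$ unchanged for every market $J$.

*Proof.* Suppose an allocation uses a deleted bid for $j$. There are at most $m-1$ other winners and at most one absent bidder. So one of the $m+1$ retained bidders for $j$ is free and can take over the bundle without loss. Repeat. $\square$

We apply this reduction first and renumber the bidders. From now on $n\le N=O(m^{d+1})$.

For the second reduction let $d=1$ and fix an integer $1\le\tau\le m$. For each bidder take the upper concave hull of the finite points $(j,b_i(j))$ with $0\le j\le\tau$. Its edges are called *steps*. Starting from $z^0=0$, carry out the steps of all bidders in order of nonincreasing slope, until the total reaches $2m$ or no step remains.

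This gives, in time $\tilde O(N)$, the *demand path* $z^0\le z^1\le\dots\le z^e$, with $e\le2m$ and $z^e(B)<3m$. For each $p$ there is a number $\lambda$ such that, for all $i$, the quantity $z^p_i$ maximizes $b_i(j)-\lambda j$ over $j\le\tau$. The next lemma is a version of the usual proximity argument [6,12,14].

**Lemma 2.** Let $x$ be an optimal allocation on a market $J$, and let $U=\{i\in J: x_i\le\tau\}$. There is an index $p$ with the following property. By replacing $x_i$ with $z^p_i$ for some $i\in U$, we obtain an optimal allocation with the same total that differs from $z^p$ at fewer than $2\tau$ bidders of $U$.

*Proof.* First, $z^e(U)\ge x(U)$. This is clear if all steps were carried out. Otherwise, since $z^e_i\le\tau<x_i$ on $J\setminus U$,
$$z^e(U)\ge 2m-\tau-x(J\setminus U)\ge x(U).$$
Let $p$ be the least index with $z^p(U)\ge x(U)$. The differences $z^p_i-x_i$, $i\in U$, lie in $[-\tau,\tau]$, and their sum lies in $[0,\tau)$.

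As long as a nonempty set of nonzero differences sums to zero, replace $x$ by $z^p$ on that set. The total is unchanged, and by the maximizing property of $z^p$ the value does not decrease.

Now order the remaining nonzero differences. Take a positive one when the running sum is at most $0$, and a negative one otherwise. When one sign is exhausted, append the rest. All running sums, including the initial $0$, lie in $(-\tau,\tau]$. They are distinct, because no nonempty set sums to zero. Hence fewer than $2\tau$ nonzero differences remain. $\square$

### 3.3. Packing along a hierarchy of bidders

Put
$$k=\lceil(\log m)^{1/3}\rceil,\qquad q=2^k,\qquad L=2^{k^2},\qquad \Lambda=6q^2 .$$
The algorithm will call itself on smaller auctions. These four parameters, the numbering of the bidders and the meaning of $\hat O$ are always those of the original auction. Note that bidder numbers have $O(k^3)$ bits and that $2^{O(k^2\log k)}=\hat O(1)$.

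Fix an integer $1\le\sigma\le m$. Let $h\le k$ be the least nonnegative integer with $\sigma L^h\ge m$, and put $s_t=\sigma L^{h-t}$ for $0\le t\le h$. Thus $m\le L^ts_t\le Lm$.

A *hierarchy* is a sequence of partitions of $B$ into *groups*. Level $0$ has the single group $B$, and each group of level $t<h$ is split into at most $L$ groups of level $t+1$. An allocation $x$ is *spread* if
$$\sum_{i\in C}\min(|x_i|,s_t)\le\Lambda s_t\quad\text{for every level $t$ and every group $C$ of level $t$.}\tag{1}$$
The hierarchy is *good* if, for every market $J$ and every $c$ with $f_J(c)$ finite, some optimal allocation on $J$ with total $c$ is spread.

**Lemma 3.** Given a good hierarchy, the auction can be cleared deterministically in time
$$\hat O\Bigl(N\sigma^d+\sum_{t=0}^h\min(n,m/s_t)\,m^d s_t^{\,d(\rho-1)}\Bigr).\tag{2}$$
For a given integer $\tau\ge0$, additional time $\hat O\bigl(m^d\min(n,m/(\tau+1))\bigr)$ suffices to list, for each feasible total, the bids of size larger than $\tau$ in one optimal allocation on $B$.

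*Proof.* A *table* for $J\subseteq B$ is a function $T$ on bundles of size at most $m$ in which every finite entry $T(c)$ is the value of an allocation on $J$ with total $c$. It *covers* $x$ if $T(x(J))\ge b(x|_J)$.

Let $[T]_t$ denote the restriction of $T$ to bundles of size at most $\Lambda s_t$. For tables $T_1,\dots,T_r$ of disjoint sets define
$$\operatorname{comb}_t(T_1,\dots,T_r)=\max_{\ell}\ T_\ell*\Bigl[\mathop{*}_{\ell'\ne\ell}T_{\ell'}\Bigr]_t ,$$
with the maximum taken pointwise.

Let $\Pi$ consist of the first $q^5$ primes. Any set of at most $\Lambda+1$ bidders has distinct residues modulo some $\pi\in\Pi$, because the product of the pairwise differences has only $O(q^4k^3)$ prime factors. This is the hashing argument of [7].

*The recursion.* For a nonempty subset $J$ of a group of level $t$, we compute a table $F(J,t)$ as follows.

- If $t=h$, return $\max_{i\in J}\,b_i*[f_{J-i}]_h$.
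- If $t<h$, let $J_1,\dots,J_r$ be the nonempty intersections of $J$ with the groups of level $t+1$. For each $u$ and each $\pi\in\Pi$, split $J_u$ into its nonempty residue classes modulo $\pi$. Compute $F(\cdot,t+1)$ for these classes and apply $\operatorname{comb}_t$. Let $G_u$ be the maximum of the results over $\pi$. Return $\operatorname{comb}_t(G_1,\dots,G_r)$.

We claim that $F(J,t)$ covers every spread allocation $x$ in which at most one bidder of $J$ has $|x_i|>s_t$. Let $i^*$ be that bidder, or any member of $J$ if there is none. By (1), $|x(J-i^*)|\le\Lambda s_t$. This proves the claim for $t=h$.

For $t<h$, condition (1) shows that each $J_u$ has at most $\Lambda$ bidders with $|x_i|>s_{t+1}$. Choose for each $u$ a prime that separates them. By induction, the tables of the residue classes cover $x$. In each application of $\operatorname{comb}_t$, choose for $\ell$ the part containing $i^*$, or any part if none contains it. The restriction then loses nothing of $x$, and the claim follows.

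Since $s_0\ge m$ and the hierarchy is good, $F(B,0)=f_B$.

*Running time.* Two boxes of side $s$ can be convolved in time $\tilde O(s^{d\rho})$ by reading bundles as numbers in base $2s$. In $\operatorname{comb}_t$ we restrict every partial product inside the brackets, and we cut $T_\ell$ into boxes of side $\Lambda s_t$. As $r=\hat O(1)$, one application costs $\hat O(m^ds_t^{d(\rho-1)})$.

At level $h$, all tables $[f_{J-i}]_h$ are obtained by divide and conquer. Insert one half of the bidders by the ordinary dynamic program, recurse on the other half, and then interchange the halves. The products with the $b_i$ are accumulated bid by bid. If $J$ has $N_J$ bids, this costs $\hat O(N_J\sigma^d+m^d)$.

Level $t$ has at most $\min(n,Lm/s_t)$ groups. Each gives rise to at most $(\sum_{\pi\in\Pi}\pi)^t=2^{O(k^2)}$ calls. This proves (2) for the computation of $f_B$.

*Allocations.* A maximizing pair for each entry of a convolution is found by appending indices to the values as low-order bits. With each table entry we store its list of accepted bids, and separately the list of those of size larger than $\tau$. Lists are shared binary trees. A concatenation creates one node, or none if one of the lists is empty, and a list can be read in time linear in its length. A list of the second kind has at most $\min(n,m/(\tau+1))$ members.

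*Prices.* We run the computation backwards, as in reverse differentiation [2]. Every table $T$ formed above, down to the tables $F(J,h)$, receives a function $T^*$. At the root, $T^*(c)$ is $0$ for $c\le c^*$ and $-\infty$ otherwise.

A maximum passes $T^*$ to each of its arguments, and a restriction passes the restriction of $T^*$. A convolution $T=T_1*T_2$ passes
$$a\mapsto\max_{a'}\bigl(T^*(a+a')+T_2(a')\bigr)$$
to $T_1$, and symmetrically to $T_2$. Each table takes the maximum of what it receives. These operations are convolutions with one argument reflected, so the same division into boxes gives the bound (2).

By induction, if $T$ is a table for $J$, each finite $T^*(c)$ is the value of an allocation $y$ on $B\setminus J$ with $y(B\setminus J)+c\le c^*$. Therefore
$$V_i\ \ge\ \max\bigl(F(J,h)^*(c)+[f_{J-i}]_h(c)\bigr),\tag{3}$$
where the maximum runs over all $c$ and all calls of level $h$ with $i\in J$.

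To see equality, take a spread allocation $x$ on $B-i$ attaining $V_i$. Make the choices used in the covering argument. Whenever $i\in J_u$, choose a prime that also separates $i$ from the bidders with bundles larger than $s_{t+1}$. All selected tables cover $x$. Going down from the root, each selected table $T$ for a set $J$ therefore has $T^*(x(J))\ge b(x|_{B\setminus J})$.

In the selected call of level $h$ that contains $i$, all bundles of $x$ have size at most $\sigma$. Their total has size at most $\Lambda\sigma$ by (1). So this call attains $V_i$ in (3). Evaluating (3) for all $i$ takes time $\hat O(N\sigma^d)$. $\square$

### 3.4. Finding a good hierarchy

We use the following special case of the extractor theorem of [10]. For all $\nu\ge2k$ there is a polynomial-time computable map
$$\operatorname{Ext}:\{0,1\}^\nu\times\{0,1\}^{O(\log\nu)}\to\{0,1\}^k$$
with this property. If the first argument is uniform on a set of at least $2^{2k}$ strings, and the second is uniform and independent of it, then the output is within total variation distance $1/4$ of uniform.

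Take $\nu=O(k^3)$, large enough to encode the bidders. Let $P_u$ be the set of bidders $i$ for which $\operatorname{Ext}(i,\cdot)$ takes the value $u$. We obtain sets $P_1,\dots,P_q$, computable in time $\hat O(n)$, such that

- every bidder belongs to at most $D=k^{O(1)}$ of the sets, and
- every collection of $q^2$ bidders meets at least $3q/4$ of the sets.

Since the original supply is large, we may assume $2D\le\sqrt q$ and $q\ge 5$.

Let $m'=\lfloor 2Dm/q\rfloor$. For each $u$ and each feasible total of size at most $m'$, fix an arbitrary optimal allocation on $P_u$. We call these allocations *pieces*.

**Lemma 4.** Let $J$ be a market and let $f_J(c)$ be finite. There are an optimal allocation $x$ on $J$ with total $c$, and at most $q$ pieces, such that all but at most $q^2$ bidders have the same bundle in $x$ as in one of these pieces.

*Proof.* Start with any optimal allocation $x$ with total $c$, and with all sets $P_u$ unmarked. As long as there is an unmarked $P_u\subseteq J$ with $|x(P_u)|\le m'$, replace $x|_{P_u}$ by the piece on $P_u$ with the same total, and mark $P_u$. This preserves the total and optimality.

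At the end, an unmarked set either contains the absent bidder or has $|x(P_u)|>2Dm/q$. There are at most $D\le q/4$ sets of the first kind. Since $\sum_u|x(P_u)|\le Dm$, there are fewer than $q/2$ of the second kind. Thus fewer than $3q/4$ sets are unmarked, and so fewer than $q^2$ bidders lie in no marked set. Every other bidder agrees with the last piece that was written on a set containing that bidder. $\square$

The next lemma is an application of Raghavan's pessimistic estimators [13].

**Lemma 5.** Let $\mathcal Y$ be a family of at most $q(m+1)^d+1$ vectors in $\mathbb Z_{\ge0}^B$, each with sum at most $3m$, given by lists of $E$ nonzero entries in total. In deterministic time $\hat O(n+E)$ one can find a hierarchy such that
$$\sum_{i\in C}\min(y_i,s_t)\le4qs_t$$
for all $y\in\mathcal Y$, all levels $t$ and all groups $C$ of level $t$.

*Proof.* For each $y$ and $t$ define weights $\omega_i=\min(y_i,s_t)/s_t\in[0,1]$. Let $R$ be the number of these weight vectors.

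To split a group $C$ into $C_1,\dots,C_L$, maintain numbers $\varphi(\omega,u)$, initially $1$, and place the bidders one by one. Placing $i$ in $C_u$ multiplies $\varphi(\omega,u)$ by $1+\omega_i$ and then divides all $L$ numbers $\varphi(\omega,\cdot)$ by $1+\omega_i/L$, for every $\omega$. Averaged over $u$, this leaves each number unchanged. So we can choose $u$ such that their sum does not increase.

Floating-point numbers with $O(k^3)$ bits suffice to keep the sum below $2RL$. Only vectors with $\omega_i\ne0$ are touched when $i$ is placed, which gives the time bound.

At the end $\varphi(\omega,u)\ge2^{\omega(C_u)}\exp(-\omega(C)/L)$, and hence
$$\omega(C_u)\le 2\omega(C)/L+\log(2RL).$$
A weight vector for level $t$ has $\omega(B)\le3m/s_t\le3L^t$. After $t$ splits, its weight in any group is at most $3\cdot2^t+2\log(2RL)\le3q+O(k^3)\le4q$. $\square$

We can now state the algorithm. For $d=1$ choose $\sigma$ as in theorem 1 below and put $\tau=\lfloor\sqrt\sigma\rfloor$. For $d\ge2$ put $\sigma=1$ and $\tau=0$.

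1. For each $u$, solve recursively the auction with bidders $P_u$, size bound $m'$ and the bids of size at most $m'$. List the bids of size larger than $\tau$ in every piece. An auction without bids is trivial, and prices are needed only in the outermost call.
2. For each piece, put its vector of bundle sizes into $\mathcal Y$, with all entries at most $\tau$ replaced by $0$. If $d=1$, add the end $z^e$ of the demand path for $\tau$.
3. Construct a hierarchy by lemma 5 and apply lemma 3.

**Lemma 6.** The hierarchy constructed in step 3 is good.

*Proof.* Given a market and a feasible total, take $x$ from lemma 4. If $d=1$, modify it by lemma 2. This neither changes nor creates a bundle larger than $\tau$.

Consider the sum in (1). Bundles larger than $\tau$ that agree with one of the at most $q$ pieces contribute at most $4q^2s_t$. The other bundles larger than $\tau$ contribute at most $q^2s_t$.

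For $d\ge2$ there are no further nonzero bundles. For $d=1$, the small bundles with $x_i=z^p_i\le z^e_i$ contribute at most $4qs_t$, and the remaining ones at most $2\tau^2\le2s_t$. The sum is at most $(5q^2+4q+2)s_t\le\Lambda s_t$. $\square$

By induction on $m$, the algorithm is correct. We charge the listing of pieces to the calling auction. One call then costs, without its recursive calls,
$$\hat O\Bigl(N\sigma^d+\sum_{t=0}^h\min(n,m/s_t)\,m^ds_t^{\,d(\rho-1)}+m^d\min\bigl(n,m/(\tau+1)\bigr)\Bigr).\tag{4}$$

The recursion has depth at most $2k^2+1$, since $m'\le m/\sqrt q$. At depth $r$ there are at most $q^r$ calls. They have at most $D^rN$ bids in total, and their size bound is $m_r\le(2D/q)^rm$. Since $(2D)^r=2^{O(k^2\log k)}$, we have
$$D^rN=\hat O(N),\qquad q^rm_r^\beta=\hat O(m^\beta)\quad\text{for every }\beta\ge1.\tag{5}$$
Also, no call has more bids or bidders than the original auction.

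### 3.5. The case of identical assets

**Theorem 1.** Let $\rho\in[3/2,2]$ be a convolution exponent. An auction of $m$ identical assets with $n$ bidders and $N$ integer bids can be cleared deterministically in each of the times

(a) $\tilde O(N)+\hat O(n^{2-\rho}m^\rho)$,

(b) $\tilde O(N)+\hat O(m^\rho+N^\gamma m^{2-2\gamma})$.

*Proof.* For (a), take $\sigma=1$ in every call. Since $\min(n,m/s)\le n^{2-\rho}(m/s)^{\rho-1}$, the bound (4) is $\hat O(N+n^{2-\rho}m^\rho)$.

For (b), note that $s_t\ge\sigma$ and $\tau+1\ge\sqrt\sigma\ge\sigma^{2-\rho}$. So (4) is $\hat O(N\sigma+m^2\sigma^{\rho-2})$. In each call take
$$\sigma=\min\bigl(m,\lceil(m^2/N)^{1-\gamma}\rceil\bigr),$$
with the values $m$ and $N$ of that call. As $(1-\gamma)(2-\rho)=\gamma$, the call costs $\hat O(N+m^\rho+N^\gamma m^{2-2\gamma})$.

Both $\rho$ and $2-2\gamma$ are at least $1$. By (5), the same bounds therefore hold for the whole recursion. Finally, lemma 1 takes time $\tilde O(N)$ and leaves $O(m\min(n,m))$ bids. After this reduction the term $\hat O(N)$ is absorbed by the other terms, in both (a) and (b). $\square$

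### 3.6. The case of several kinds of assets

With $d$ kinds in comparable supply and complete bid tables, the dynamic program takes time of order $nm^{2d}$. For $d\ge2$, the whole auction is essentially no harder than combining two bidders.

**Theorem 2.** Let $d\ge2$ be fixed and let $\rho\in[3/2,2]$ be a convolution exponent. An auction of $m$ assets of $d$ kinds with $N$ integer bids can be cleared deterministically in time $\tilde O(N)+\hat O(m^{d\rho})$.

Conversely, if the full table $f_B$ for two bidders can be computed deterministically in time $\tilde O(m^{d\rho'})$, where $\rho'\ge1$, then $\rho'$ is a convolution exponent.

*Proof.* We have $d(\rho-1)\ge1$ and $s_t\le Lm$. Hence each term of the sum in (4) is at most $m^{d+1}s_t^{d(\rho-1)-1}=\hat O(m^{d\rho})$. The last term of (4) is at most $m^{d+1}\le m^{d\rho}$. By (5), the recursion costs $\hat O(N+m^{d\rho})$, and after lemma 1 we have $N=O(m^{d+1})$.

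For the converse, take two sequences of length $t$. Put $r=\lceil t^{1/d}\rceil$ and $m=2dr$. Read the $d$ digits of each index in base $r$ as a bundle, and add $1$ to its first coordinate so that it is nonzero. The sequences become the bids of two bidders. Entry $a$ of their convolution is the maximum of $f_B(c)$ over all $c$ with $\sum_\ell c_\ell r^{\ell-1}=a+2$. One pass over $f_B$ gives all entries, and $m^d=O(t)$. $\square$

## 4. Elimination of bids

For $\rho<2$, theorem 1(b) is subquadratic as soon as $N$ is. We now show that the number of bids can always be made subquadratic.

**Theorem 3.** In an auction of $m$ identical assets one can select $O(m^{31/16})$ bids, deterministically and in time $\tilde O(N)$, such that deleting all other bids leaves $f_J$ unchanged for every market $J$.

*Proof.* Apply lemma 1. Then add to the price of the $\ell$th bid a formal infinitesimal $\varepsilon^\ell$. Each comparison below is the sign of a linear form in a constant number of prices, so it can be made symbolically.

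Each market now has a unique optimal allocation for each feasible total. We call these allocations *targets*. They are optimal for the original prices as well, so it suffices to keep all bids used by targets. To rule out a bid, we show that a target using it could be changed into a different allocation with the same total and no smaller value. These exchanges may use any bids, whether kept or not.

Put
$$w=\lceil m^{1/16}\rceil,\quad G=w^4,\quad W=w^6,\quad \tau=w^8,\quad H=3w^8,\quad A=10w^8 .$$
We shall keep $O(m^2/w)=O(mw^{15})$ bids.

*Stages and jumps.* Cut the demand path for $\tau$ into at most $G$ *stages* of at most $\lceil2m/G\rceil$ consecutive steps. An empty path counts as one stage. Let $Z^a$ be the demand after stage $a$, with $Z^0=0$. Let $\mu_a$ be the slope of the last step of stage $a$, and let $\mu_0$ be the first slope. Steps up to $Z^a$ have slope at least $\mu_a$, and later steps have slope at most $\mu_a$.

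Let $x$ be a target on $J$. Fewer than $\tau$ of its bundles exceed $\tau$. By lemma 2 and uniqueness, there is an index $p$ such that all but at most $H$ bidders belong to $J$ and satisfy $x_i=z^p_i$. We call these bidders *regular*. We fix a stage that contains $z^p$, possibly as an endpoint, and say that $x$ *lies in* that stage.

A bidder is *light* if $z^e_i\le w$. A light bidder has the *jump* $(a,g)$ if $Z^a_i-Z^{a-1}_i=g>0$. The jump is *frequent* if at least $A$ light bidders have it. In that case let $\lambda(a,g)$ be a median of their average slopes $(b_i(Z^a_i)-b_i(Z_i^{a-1}))/g$.

We keep all bids of size at most $w$, of which there are at most $w(m+1)$. We also keep all bids of the following bidders:

- those that are not light (at most $3m/w$ bidders);
- those with a jump that is not frequent (at most $GwA$ bidders);
- those with a jump $(a,g)$ in the first or last stage in which size $g$ is frequent (at most $2w\lceil2m/G\rceil$ bidders).

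These are $O(m^2/w)$ bids. The three steps below treat the remaining ones.

*Raises and cuts.* Fix a target $x$. An integer $\delta\in[1,w]$ is a *$\mu$-raise* if at least $W+2$ bidders of its market satisfy
$$b_i(x_i+\delta)\ge b_i(x_i)+\mu\delta .$$
It is a *$\mu$-cut* if at least $W+2$ of them satisfy
$$b_i(x_i-\delta)\ge b_i(x_i)-\mu\delta .$$
The integer $0$ counts as both. A raise remains one at lower prices, and a cut remains one at higher prices. Any list of raises or cuts with sum at most $W$ can be carried out by distinct bidders, avoiding two prescribed bidders.

We need two facts. Both use the inequality $A/2-H\ge(w+1)(W+2)$.

**(F1)** *Let $\alpha\le\beta$, and suppose that $A$ light bidders have $Z_i^\alpha=u$ and $Z_i^\beta=v$. Then $W+2$ of them are regular and hold a common quantity $y$ in $x$. If $x$ lies in a stage at most $\alpha$, these bidders show that $u-y$ is a $\mu_\alpha$-raise and $v-y$ is a $\mu_\beta$-raise. If $x$ lies in a stage after $\beta$, they show that $y-v$ is a $\mu_\beta$-cut and $y-u$ is a $\mu_\alpha$-cut.*

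The first assertion is the pigeonhole principle. The others follow by moving these bidders along their steps.

**(F2)** *Let $(a,g)$ be frequent, and let $\Delta\in[w^2,W]$ be a multiple of $g$. If $x$ lies before stage $a$, then $\Delta$ is a sum of $\lambda(a,g)$-raises. If $x$ lies after stage $a$, then $\Delta$ is a sum of $\lambda(a,g)$-cuts.*

Suppose $x$ lies before $a$. At least $A/2$ bidders have the jump with average slope at least $\lambda(a,g)$. Among them, $W+2$ are regular and share the value $\delta=Z_i^{a-1}-x_i$. Their earlier steps also have slope at least $\lambda(a,g)$. So $\delta$ and $\delta+g$ are $\lambda(a,g)$-raises.

The greatest common divisor of these two numbers divides $\Delta$, and $\Delta\ge\delta(\delta+g)$. Hence $\Delta$ is a nonnegative integer combination of them. For cuts, use the bidders with average slope at most $\lambda(a,g)$ and $\delta=x_i-Z_i^a$.

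*Step 1: locating the bids.* For each remaining bidder $i$ we run a binary search over that bidder's jumps. A node of the search has an interval $I$ of stages and a set $X$ of bids of $i$. Initially these are all stages and all remaining bids of $i$. The invariant is that a target using a bid of $X$ lies either in $I$ or in a stage for which this bid has been *flagged*.

If $i$ has no jump in $I$, we stop and call $I$ the *final interval* of the bids in $X$. Otherwise let $(a,g)$ be the middle one of the jumps of $i$ in $I$, and flag all bids of $X$ for stage $a$. Partition $X$ according to $\lfloor j/W\rfloor$ and $j\bmod g$. In each part let $j_0$ maximize $b_i(j)-\lambda(a,g)j$.

- Bids with $|j-j_0|<w^2$ are kept.
- Bids with $j\ge j_0+w^2$ continue with the part of $I$ after $a$.
- Bids with $j\le j_0-w^2$ continue with the part of $I$ before $a$.

To check the invariant, suppose a target lying before $a$ uses a bid with $j\ge j_0+w^2$. Lowering $i$ to $j_0$ loses at most $\lambda(a,g)(j-j_0)$. By (F2), the freed assets can be given to other bidders for at least this amount. This contradicts uniqueness. The other direction follows in the same way with cuts.

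Each bid receives $O(\log m)$ flags. For one jump of one bidder and one value of $\lfloor j/W\rfloor$, at most $3w^2$ bids are kept. The bidders have at most $2m$ jumps in total, so this step keeps $O(m^2w^2/W)$ bids.

*Step 2: final intervals.* Throughout the final interval of a bid $(i,j)$, the demand of $i$ has a constant value $y\le w$. Split the interval into $O(\log m)$ dyadic intervals $I'$, and enter the bid in a list indexed by $(I',y,j)$ for each of them. In each list keep the $H+1$ bids with the largest values of $b_i(j)-b_i(y)$. This keeps $O(GwmH)=O(mw^{13})$ bids.

Suppose a target lying in $I'$ uses some other bid $(i,j)$ of the list. One of the $H+1$ selected bidders is regular and so holds $y$. Exchanging the quantities of this bidder and $i$ does not decrease the value. It changes the allocation, since $j>w\ge y$. This is a contradiction.

*Step 3: flags.* Let $(i,j)$ be flagged for stage $a$, where $i$ has the jump $(a,g)$. Let $a^-<a<a^+$ be the nearest stages in which size $g$ is frequent. They exist by our initial selection. Put
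$$u=Z_i^{a^--1},\qquad v=Z_i^{a^+},$$
and enter the bid in the *class* $(a,g,u,v,j)$. A class has at most $\lceil2m/G\rceil$ members.

In each class keep the $A$ bids with the largest $b_i(j)-b_i(v)$, and the $A$ bids with the largest $b_i(j)-b_i(u)$. Call them the *$v$-leaders* and the *$u$-leaders*. This keeps $O(Gw^3mA)=O(mw^{15})$ bids.

A class is *large* if it has more than $A$ members. We call it *settled* once we know that no target lying in its stage uses a member other than a leader.

Fix $(g,u,v)$, and let $a_1<a_2<\cdots$ be the stages that carry a large class of this type. Size $g$ is frequent in all of them, so
$$a_t^+\le a_{t+1}<a_{t+2}\le a_{t+3}^- .\tag{6}$$
Two large classes $K=(a_t,g,u,v,j)$ and $K'=(a_{t'},g,u,v,j')$ *conflict* if
$$t'\ge t+6,\qquad \lfloor j/W\rfloor=\lfloor j'/W\rfloor,\qquad j\equiv j'\pmod g,\qquad j-j'\ge3w^2 .$$

We show that one comparison settles one of two conflicting classes. Let $r$ be the smallest value of $b_i(j)-b_i(v)$ among the $v$-leaders of $K$. Let $r'$ be the smallest value of $b_i(j')-b_i(u)$ among the $u$-leaders of $K'$. Put
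$$\mu=\mu_{a_t^+},\qquad \mu'=\mu_{a_{t'}^--1},\qquad \Delta=(j-v)-(j'-u).$$
Then $\mu\ge\mu'$, $\Delta\in[2w^2,W]$ and $\Delta\equiv-(v-u)\pmod g$. Let $K''$ be a large class of the same type in stage $a_{t+3}$. By (6), its two boundaries $a_{t+3}^--1$ and $a_{t+3}^+$ lie between $a_t^+$ and $a_{t'}^--1$. We test the sign of
$$S=r'-r+(\mu+\mu')\Delta/2 .$$

*If $S\ge0$, then $K$ is settled.* Suppose a target lying in stage $a_t$ uses a bid $(i,j)\in K$ that is not a leader. Apply (F1) to the $u$-leaders of $K'$. We obtain such a leader $i'\ne i$ who holds a quantity $y$ and can carry out the $\mu'$-raise $u-y$. Give $v$ assets to $i$ and $j'$ assets to $i'$. The value changes by at least $r'-r+\mu'(u-y)$, and $\Delta-(u-y)$ assets are freed.

By (F1) applied to $K''$, the number $v-u$ is a difference of two $\mu'$-raises. So the residue of $\Delta-(u-y)$ lies in the subgroup of $\mathbb Z/g\mathbb Z$ generated by the $\mu'$-raises. It is therefore the residue of a sum $E_1$ of at most $g-1$ such raises.

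Put $E=E_1+(u-y)$. Then $E\le gw\le w^2\le\Delta/2$, and $\Delta-E$ is a multiple of $g$ in $[w^2,W]$. By (F2) for $(a_t^+,g)$, and since $\lambda(a_t^+,g)\ge\mu$, it is a sum of $\mu$-raises. Carrying out all these raises with bidders other than $i$ and $i'$ restores the total. The overall change in value is at least
$$r'-r+\mu'E+\mu(\Delta-E)\ \ge\ S\ \ge\ 0,$$
a contradiction.

*If $S<0$, then $K'$ is settled.* Suppose a target lying in stage $a_{t'}$ uses a bid $(i',j')\in K'$ that is not a leader. By (F1), some $v$-leader $i\ne i'$ of $K$ holds a quantity $y$ and can carry out the $\mu$-cut $y-v$. Give $j$ assets to $i$ and $u$ assets to $i'$. The value changes by at least $r-r'-\mu(y-v)$, and the total grows by $\Delta-(y-v)$.

By (F1) applied to $K''$, the number $v-u$ is a difference of two $\mu$-cuts. As before, there is a sum $E_1$ of at most $g-1$ such cuts for which $E=E_1+(y-v)$ satisfies $E\le w^2$ and $g\mid\Delta-E$. By (F2) for $(a_{t'}^-,g)$, and since $\lambda(a_{t'}^-,g)\le\mu'$, the number $\Delta-E$ is a sum of $\mu'$-cuts. These cuts restore the total. The overall change in value is at least
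$$r-r'-\mu E-\mu'(\Delta-E)\ \ge\ -S\ >\ 0,$$
again a contradiction.

*Resolving all conflicts.* For fixed $g,u,v,\lfloor j/W\rfloor$ and $j\bmod g$, process the large classes in order of increasing $t$. Maintain a heap of the unsettled classes with index at most $t-6$, with the largest $j$ on top. Compare the current class with the top, removing classes from the heap as they are settled, until the current class is settled or has no conflict. Every test of $S$ settles a class, so this takes time $\tilde O(N)$ in total. At the end no two unsettled large classes conflict. We keep all their members.

To count these classes, fix $g,u,v$ and $\lfloor j/W\rfloor$. Let $\theta\le4w^2$ be the least multiple of $g$ that is at least $3w^2$. Color each class by the pair $(t\bmod6,\ j\bmod\theta)$. Within one color, no two points $(t,j)$ and $(t',j')$ satisfy $t<t'$ and $j>j'$. So the points form a chain in the product order, and there are at most $G+W/\theta+1$ of them.

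Summing over the $6\theta$ colors gives $O(w^2G+W)=O(w^6)$ classes. The number of members kept is therefore
$$O\Bigl(w^3\cdot\frac mW\cdot w^6\cdot\frac mG\Bigr)=O(m^2/w).$$

Finally, consider a bid that was never kept. By step 1, a target using it lies in its final interval or in a stage for which it is flagged. Step 2 excludes the first possibility and step 3 the second. Each bid enters $O(\log m)$ search nodes, lists and classes, and all grouping is done by sorting. The total time is $\tilde O(N)$. $\square$

**Corollary 1.** Let $\rho\in[3/2,2]$ be a convolution exponent. An auction of $m$ identical assets with $N$ integer bids can be cleared deterministically in time $\tilde O(N)+\hat O(m^{2-\gamma/16})$. In particular, the winners and all Vickrey prices can be computed deterministically in time $\tilde O(N+m^{1.992})$.

*Proof.* Apply theorem 3 and then theorem 1(b). The resulting exponent is $31\gamma/16+2-2\gamma=2-\gamma/16$, which is at least $\rho$. For $\rho=1.834$ we have $\gamma>0.142$, and so $2-\gamma/16<1.9912$. $\square$

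Like the dynamic program of [11], these algorithms are polynomial in the number of assets, not in its logarithm.

## 5. Conclusions

Once the bids have been read, an auction of identical assets with integer prices can be cleared deterministically in time truly subquadratic in the number of assets, whatever the number of bidders. This includes all Vickrey prices. For a fixed number $d\ge2$ of kinds, the reduction preserves every convolution exponent $\rho\ge3/2$.

For a single kind, a gap remains between $2-\gamma/16$ and $\rho$, and we do not know whether it can be closed. The factors hidden by $m^{o(1)}$ are large, and we make no claim about performance on instances of practical size.
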